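\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bigOstar}{\mathcal{O}^*}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\FPT}{\textup{FPT}}
\newcommand{\W}{\textup{W}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}

\title{Limits of Dynamic Programming Across the Subsets:\\ Equivalences and Conditional Lower Bounds for Scheduling Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid quantum-classical algorithm of Grange et al.\ schedules $n$ jobs in time $1.728^n$ times a pseudo-polynomial factor. For the $m$-machine permutation flowshop, this factor has degree $2(m-1)$. We study how far the base and the degree can be lowered, without using the recently refuted Exponential Time Hypothesis.

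When $m$ is part of the input and the degree is constant, we prove that the best exponent of $n!$ for the flowshop is exactly $\lim e_k/k$, where $N^{e_k}$ is the complexity of $k$-Dominating Set on $N$ vertices. No such algorithm has exponential part $2^{o(n\log n)}$ unless $\FPT=\W[2]$, even with processing times in $\{1,2\}$. For fixed $m$, if Subset Sum needs exponential time, then a constant base requires degree $\Omega(m)$ and a constant degree requires base $m^{\Omega(1)}$. Upper bounds of the same form hold. For a single machine with tabulated cost functions, and up to pseudo-polynomial factors, the best base equals that of Set Cover with sets of arbitrary size. Both equalities hold for classical and for quantum algorithms.\\

\noindent\textbf{keywords:} Scheduling, Dynamic Programming, Quantum computing, Lower bounds
\end{abstract}

\section{Introduction}

Many sequencing problems are solved by Dynamic Programming Across the Subsets (DPAS) in about $2^n$ steps. \cite{Ambainis} lowered the base to $1.728$ for the Traveling Salesman Problem and for Set Cover, by combining precomputed tables with Quantum Minimum Finding~\citep{DurrHoyer}. \cite{Grange} carried the method over to scheduling. Their tables are also indexed by time parameters, so most of their bounds contain a pseudo-polynomial factor. Such a bound can be improved in two ways: by lowering its base, or by lowering the degree of this factor.

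The known obstacles to such improvements rest on the Exponential Time Hypothesis (ETH) or on its strong form~\citep{JLL,BDW}. ETH was refuted in 2026 by preprints of OpenAI and Anthropic; see~\cite{Gaspers} for a proof. Set Cover with sets of bounded size is now solvable in subexponential time as well~\citep{KKN,CMZ}. Other hypotheses, such as $\FPT\neq\W[1]$, are not known to be affected~\citep{Kundu}. We therefore look for equivalences, which keep their meaning whichever hypotheses survive.

\paragraph{Scheduling problems and DPAS.}
We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. All data are nonnegative integers. We denote by $P$ the unary size of an instance, that is, the number of its integers plus their sum. The notation $\bigOstar$ hides factors polynomial in the binary size. A running time $\bigOstar(P^a c^n)$ has \emph{degree} $a$ and \emph{base} $c$.

In the \emph{permutation flowshop}, job $j$ needs time $p_{ij}$ on machine $i\in[m]$. The jobs visit the machines in the order $1,\dots,m$, all machines use the same job order, and the makespan $\Cmax$ is minimized. \cite{Grange} solve this problem with degree $2(m-1)$ and base $1.728$. The classical algorithm of~\cite{Ploton} has degree $m$ and base $2$.

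In problem $1||\sum\phi_j(C_j)$, job $j$ has a length $p_j\geq1$ and a nondecreasing cost function $\phi_j$, given as a table on $\{0,\dots,\sum p_j\}$. This is the problem solved by the basic DPAS recurrence
\begin{equation}\label{eq:dpas}
\OPT[J]=\min_{j\in J}\Bigl\{\OPT[J\setminus\{j\}]+\phi_j\Bigl(\sum_{i\in J}p_i\Bigr)\Bigr\}.
\end{equation}

We fix one model of computation: deterministic, bounded-error randomized, or bounded-error quantum with QRAM. In the last two, calls to a subroutine are repeated to reduce the error, and ``$\FPT=\W[t]$'' refers to algorithms of that model. As usual in parameterized complexity, $2^{o(f(n))}$ means $2^{f(n)/\omega(n)}$ for a computable, nondecreasing and unbounded $\omega$. We compare scheduling problems with three quantities.
\begin{itemize}
\item $e_k$ is the infimum of the $e$ such that one can decide in time $\bigO(N^e)$ whether a graph on $N$ vertices has a dominating set of size at most $k$.
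\item $\beta$ is the infimum of the $c\geq 1$ such that Set Cover with $n$ elements and $M$ sets is solvable in time $c^n(n+M)^{\bigO(1)}$. In the quantum model, $\beta\leq1.70961$~\citep{Miyamoto}.
\item $\sigma$ is the infimum of the $x\geq0$ such that Subset Sum with $N$ items is solvable with bounded error in time $\bigOstar(2^{xN})$. The best bounds we know are $\sigma\leq0.49$ classically~\citep{OpenAI} and $\sigma\leq2/7$ in the quantum model~\citep{Chukhin}.
\end{itemize}

\paragraph{Our contributions.}
Our main result concerns the flowshop when the degree may not grow with $m$. The best exponent of $n!$ is then exactly $\lim e_k/k$. Thus, up to $(n!)^{o(1)}$, enumerating all schedules is optimal if and only if $e_k=(1-o(1))k$. Likewise, plain Quantum Minimum Finding over all schedules is optimal if and only if $e_k=(\frac12-o(1))k$ in the quantum model. Unless $\FPT=\W[2]$, no constant base is possible. For fixed $m$, we show that the degree $2(m-1)$ is optimal up to a constant factor at base $1.728$, provided that $\sigma>0$.

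We then show that the best base for~\eqref{eq:dpas} is exactly $\beta$, when the degree may depend on the base. This equality concerns tabulated costs. For the five specific problems to which \cite{Grange} attach a pseudo-polynomial factor, we prove a weaker bound, again assuming $\sigma>0$. Finally, we give an approximation scheme for the flowshop with any number of machines. Table~\ref{tab:results} summarizes the results.

\begin{table}[ht]
\small\centering
\begin{tabular}{||l l l||}
\hline
Problem & Result & Assumption\\
\hline\hline
Flowshop, $m$ in the input & best exponent of $n!$ is $\lim e_k/k$ (Thm.~\ref{thm:main}) & none\\
 & no time $2^{o(n\log n)}P^{\bigO(1)}$ (Thm.~\ref{thm:main}) & $\FPT\neq\W[2]$\\
 & ratio $1+\epsilon$ with any base $c>\beta$ (Thm.~\ref{thm:approx}) & $\epsilon n/\log^2n\to\infty$\\
\hline
Flowshop, $m$ fixed & degree $\Omega(m)$ at constant base (Cor.~\ref{cor:fixed}) & $\sigma>0$\\
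 & base $m^{\sigma-o(1)}$ at constant degree (Cor.~\ref{cor:fixed}) & $\sigma>0$\\
\hline
$1||\sum\phi_j(C_j)$ & best base is $\beta$ (Thm.~\ref{thm:single}) & none\\
 & time $2^{o(n)}P^{\bigO(1)}$ iff $\FPT=\W[1]$ (Cor.~\ref{cor:w1}) & none\\
\hline
Five specific problems & base $2^{\Omega(1/a)}$ at degree $a\geq1$ (Thm.~\ref{thm:five}) & $\sigma>0$\\
\hline
\end{tabular}
\caption{Equivalences, lower bounds and approximation.}
\label{tab:results}
\end{table}

Lower bounds of the form $2^{\Omega(n\log n)}$ for permutation problems go back to~\cite{LMS}, under ETH. The closest result to our main theorem is due to~\cite{Molter}, who proves such a bound for Permutation Hitting under $\FPT\neq\W[1]$. We know of no such bound for the flowshop. Our hypothesis is weaker, and our reductions preserve the exponent in both directions. The link between flowshops and increasing subsequences was used by~\cite{NS}. Our choice gadget is in the spirit of the gadgets for Longest Common Subsequence of~\cite{ABV} and~\cite{BK}. Other borrowed ideas are credited where they appear.

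\paragraph{Structure of the paper.}
Section~\ref{sec:dec} treats the flowshop, and Section~\ref{sec:add} treats recurrence~\eqref{eq:dpas}. Section~\ref{sec:app} gives the lower bound for the five specific problems and the approximation scheme. Appendix~\ref{app} collects two standard tools.

\section{Decision-based DPAS}\label{sec:dec}

In this section, we show that a single bound on the makespan of a flowshop can express many constraints on the job order. We apply this first with many machines, and then with a fixed number of them.

\subsection{A scheduling example}

We view an instance as a matrix $A=(p_{ij})$ with one row per machine. Arrange its columns in the order $\pi$. A \emph{path} is a sequence of cells in which each step goes one cell down or one cell to the right. The makespan $\Cmax(A,\pi)$ is the largest weight of a path. The entries are nonnegative, so paths may start and end anywhere. Zero rows and zero columns do not affect the makespan. Adding 1 to every entry adds $n+m-1$ to the makespan of every order.

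A \emph{unit row} has one entry equal to 1 and all others equal to 0. A matrix of unit rows is a word whose letters are jobs. Its makespan is the length of a longest subsequence that is nondecreasing for $\pi$.

\begin{example}
The word $xyzx$ describes three jobs on four machines. Its makespan is 3 for the order $(x,y,z)$, and 2 for the order $(z,y,x)$.
\end{example}

We write $[A_1;A_2;\dots]$ for matrices stacked from top to bottom. For a job $x$, we write $x^K$ for a matrix with total weight $K$ in column $x$ and zeros elsewhere. It may be taken to be one row, or $K$ unit rows. For $C\geq1$, the matrix
\[
O(x,y)=[y^C;x^C]
\]
has makespan $C$ if $x$ precedes $y$, and $2C$ otherwise. The bound $\Cmax\leq C$ therefore acts as a precedence constraint.

\subsection{General formulation of constraints}

Let $A_1,\dots,A_M$ be matrices on the same $n$ jobs, in which the columns of two jobs $L$ and $R$ are zero. Let $K$ be at least the total weight of each $A_t$. We define
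\[
\operatorname{Max}_{L,R}(A_1,\dots,A_M)=[A_1;\,R^K;L^K;\,A_2;\,R^K;L^K;\,\dots;\,A_M],
\]
and call each block $[R^K;L^K]$ a \emph{divider}.

\begin{lemma}[Choice]\label{lem:choice}
If $\pi$ places $L$ before $R$, and all nonzero columns of the $A_t$ between them, then the makespan of $\operatorname{Max}_{L,R}(A_1,\dots,A_M)$ is $(M-1)K+\max_t\Cmax(A_t,\pi)$.
\end{lemma}

\begin{proof}
Let $v=\max_t\Cmax(A_t,\pi)\leq K$. A path can go down column $L$, cross a best $A_t$ optimally, and finish down column $R$. It collects $K$ in every divider, and hence $(M-1)K+v$ in total.

Conversely, a path cannot return to $L$ after visiting $R$, so it collects at most $K$ in each divider. This settles the case where it collects nothing in the $A_t$. Otherwise, let $t\leq t'$ be the first and last indices in which it collects something. Between $A_t$ and $A_{t'}$ it stays strictly between columns $L$ and $R$, so these $t'-t$ dividers contribute nothing. Its weight is at most
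\[
(M-1-(t'-t))K+(t'-t+1)v\leq(M-1)K+v.\qedhere
\]
\end{proof}

\begin{lemma}[Conjunction]\label{lem:and}
For every $C\geq0$, one can build a matrix $A$ and a threshold $C'$ such that $\Cmax(A,\pi)\leq C'$ if and only if $\pi$ starts with $L$, ends with $R$, and satisfies $\Cmax(A_t,\pi)\leq C$ for all $t$. The total weight of $A$ is $\bigO(n^2(MK+C+1))$. Besides the rows of the $A_t$, it has either $2M+2$ rows or only unit rows, as we prefer.
\end{lemma}

\begin{proof}
Let $A'=\operatorname{Max}_{L,R}(A_1,\dots,A_M)$ and $C_1=(M-1)K+C$. By Lemma~\ref{lem:choice}, it remains to force $L$ to be first and $R$ to be last.

Let $G$ be a matrix, made of one row or of unit rows, in which column $L$ is zero and every other column has weight $C_1+1$. Put $Y=n(C_1+1)$ and $A''=[G;L^Y;A']$. If a job other than $L$ is first, a path collects its column in $G$ and then $L^Y$. Its weight exceeds $C_1+Y$. If $L$ is first, a path that collects anything in $G$ has left the first column and misses $L^Y$. The total weight of $G$ is less than $Y$, so $\Cmax(A'',\pi)=Y+\Cmax(A',\pi)$.

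Hence $\Cmax(A'',\pi)\leq C_1+Y$ if and only if $L$ is first and $\Cmax(A',\pi)\leq C_1$. The mirror construction, placed below $A''$ and applied with threshold $C_1+Y$, forces $R$ to be last.
\end{proof}

\subsection{Flowshop with an unbounded number of machines}

Let $\alpha$ be the infimum of the $\gamma\geq0$ for which there is a constant $b$ such that the flowshop, with $m$ in the input, is solvable in time $\bigO((n!)^\gamma P^b)$.

\begin{theorem}\label{thm:main}
The limit of $e_k/k$ exists and equals $\alpha$. Moreover, an algorithm for the flowshop with running time $2^{o(n\log n)}P^{\bigO(1)}$ implies $\FPT=\W[2]$. Both statements remain true if all processing times lie in $\{1,2\}$ and every machine has exactly one operation of length 2.
\end{theorem}

We give one reduction in each direction. The first stores a vertex in the order of a group of jobs.

\begin{lemma}\label{lem:ds-to-fs}
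Given $k$ and a graph on $N\geq2$ vertices, let $s\geq2$ be the least integer with $s!\geq N$. In time $(kN)^{\bigO(1)}$ one can build a matrix of unit rows on $n=k(s+2)+2$ jobs, and a threshold, such that some order meets the threshold if and only if the graph has a dominating set of size at most $k$.
\end{lemma}

\begin{proof}
The jobs are $L$, $R$ and, for each $i\in[k]$, two jobs $L_i,R_i$ and a group $J_i$ of $s$ jobs. Call an order \emph{tidy} if it has the form
\[
L,\;L_1,J_1,R_1,\;\dots,\;L_k,J_k,R_k,\;R,
\]
with each group in any order. For each $i$, fix a surjection $\nu$ from the $s!\leq sN$ orders of $J_i$ onto the vertices. A tidy order, which induces orders $z_1,\dots,z_k$ on the groups, thus selects the vertices $\nu(z_1),\dots,\nu(z_k)$. Every $k$-tuple of vertices can be selected.

Fix a vertex $v$ and an index $i$. For each order $z$ of $J_i$, let $w_z$ be the word $z$, with its last letter deleted if $\nu(z)$ dominates $v$. Under a tidy order, $w_z$ has makespan $s$ if and only if $z=z_i$ and no letter was deleted. Also, $w_{z_i}$ has makespan at least $s-1$. Let $B_{v,i}$ be $\operatorname{Max}_{L_i,R_i}$ applied to all the words $w_z$, with $K=s$. By Lemma~\ref{lem:choice}, its makespan is $s\cdot s!-1$ if $\nu(z_i)$ dominates $v$, and $s\cdot s!$ otherwise.

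Let $B_v=[B_{v,1};\dots;B_{v,k}]$. Under a tidy order, the nonzero columns of $B_{v,i}$ precede those of $B_{v,i+1}$, so the makespans add up:
\[
\Cmax(B_v,\pi)=ks\cdot s!-\bigl|\{i:\nu(z_i)\text{ dominates }v\}\bigr|.
\]
Put $C=ks\cdot s!-1$. Apply Lemma~\ref{lem:and}, with unit rows, to all the $B_v$ and to the matrices $O(x,y)$ for all $x,y\notin\{L,R\}$ such that $x$ precedes $y$ in every tidy order. The resulting threshold is met exactly by the tidy orders that select a dominating set. Since $s\leq N$, all weights and dimensions are $(kN)^{\bigO(1)}$.
\end{proof}

\begin{lemma}\label{lem:fs-to-ds}
For every $k$, we have $\alpha\leq(e_k+2)/k$.
\end{lemma}

\begin{proof}
We may assume $n\geq k$. We decide whether the optimum is at most $C$, for each $C\leq P$. Choose positive integers $n_1,\dots,n_k\leq\lceil n/k\rceil$ with sum $n$. For a sequence $z$ of jobs and rows $r\leq r'$, let $M_z(r,r')$ be the largest weight of a path that goes from row $r$ of the first job of $z$ to row $r'$ of its last job. If $\pi$ is the concatenation of $z_1,\dots,z_k$, then
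\begin{equation}\label{eq:cut}
\Cmax(A,\pi)=\max_{1=r_0\leq\dots\leq r_k=m}\ \sum_{i=1}^kM_{z_i}(r_{i-1},r_i).
\end{equation}

A \emph{candidate} is a pair $(i,z)$, where $z$ is a sequence of $n_i$ distinct jobs. It covers three kinds of \emph{elements}:
\begin{itemize}
\item the index $i$;
\item the jobs of $z$;
\item among the tuples $(r_0,\dots,r_k,c_1,\dots,c_k)$ with rows as in~\eqref{eq:cut}, $c_1,\dots,c_k\in\{0,\dots,P\}$ and $c_1+\dots+c_k>C$, those for which $M_z(r_{i-1},r_i)\neq c_i$.
\end{itemize}
A set of at most $k$ candidates covers all indices and all jobs if and only if it forms a permutation $z_1\cdots z_k$. By~\eqref{eq:cut}, it then leaves a tuple uncovered if and only if its makespan exceeds $C$.

If some element is covered by no candidate, we answer no. Otherwise, form the graph in which the candidates are a clique and each element is adjacent to the candidates that cover it. In a dominating set, an element can be replaced by any of its neighbors. So there is a dominating set of size at most $k$ if and only if the optimum is at most $C$.

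The graph has $N\leq n^{n/k}P^{\bigO(k)}$ vertices and is built in time $N^2P^{\bigO(1)}$. Since $n^n=(n!)^{1+o(1)}$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding 1 to every entry in Lemma~\ref{lem:ds-to-fs} gives an instance of the restricted form, with $P=(kN)^{\bigO(1)}$. For fixed $k$,
\[
\log n!=(1+o(1))\,ks\log s=(k+o(1))\log N.
\]
An algorithm of time $\bigO((n!)^\gamma P^b)$ for restricted instances, with $b\geq1$, therefore gives $e_k\leq\gamma k+\bigO(b)$, where the hidden constant is absolute. Hence $\limsup e_k/k$ is at most the best exponent for restricted instances, which is at most $\alpha$. Lemma~\ref{lem:fs-to-ds} gives $\alpha\leq\liminf e_k/k$. All these numbers are thus equal.

Now suppose that the running time is $2^{(n\log n)/\omega(n)}P^{\bigO(1)}$. If $s\geq k$ and $\omega(n)\geq k$, then $n\log n=\bigO(k\log N)$ and the time is $N^{\bigO(1)}$. Otherwise $s$, and hence $N\leq s!$, is bounded by a computable function of $k$. So Dominating Set is fixed-parameter tractable. It is $\W[2]$-complete~\citep{DF}.
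\end{proof}

\subsection{Flowshop with a fixed number of machines}

For fixed $m$, a job can no longer store about $\log n$ bits. It can still store about $\log m$ bits, through its position among some separator jobs.

\begin{theorem}\label{thm:fixed}
Fix $m$, and suppose that the $m$-machine flowshop is solvable in time $\bigOstar(P^ac^n)$, with $a\geq0$ and $c\geq1$. Then, for all integers $g,d\geq1$ with $(2^g+2)(d+5)\leq m$,
\[
\sigma\leq\frac ad+\frac{\log c}{g}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:digits}, it suffices to solve a system $\sum_ia_{ri}x_i=B_r$, $r\in[d]$, in $N$ binary variables. Here $0\leq a_{ri}<2^\lambda$, $0\leq B_r\leq N2^\lambda$ and $2^\lambda=\bigOstar(2^{N/d})$.

Put $k=2^g$. Split the variables into $n_0=\lceil N/g\rceil$ groups of $g$ variables, adding variables with zero coefficients if necessary. Number the assignments of each group by $u\in[k]$. Let $v_r(j,u)$ be the contribution of assignment $u$ of group $j$ to equation $r$. With $Z=dg2^\lambda$, define
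\[
v_0(j,u)=Z-\sum_{r=1}^dv_r(j,u),\qquad B_0=n_0Z-\sum_{r=1}^dB_r.
\]
Then $0\leq v_r(j,u)\leq Z$ and $0\leq B_r\leq n_0Z$ for $0\leq r\leq d$. The system is solvable if and only if some map $u:[n_0]\to[k]$ satisfies
\begin{equation}\label{eq:ineq}
\sum_jv_r(j,u(j))\leq B_r\qquad(0\leq r\leq d).
\end{equation}
Indeed, both sides sum to $n_0Z$ over $r$, so these inequalities can only hold with equality.

We take one job per group, separators $s_1,\dots,s_{k-1}$, and jobs $L,R$. Let $Y=kn_0Z+1$. For $0\leq r\leq d$, the matrix $A_r$ has $k$ rows. Its entry in row $u$ for group $j$ is $v_r(j,u)$. Separator $s_u$ has entry $Y$ in rows $u$ and $u+1$, and we add $n_0Z-B_r$ to the entry of $s_1$ in row 1. All other entries are zero.

Suppose that $\pi$ orders the separators as $s_1,\dots,s_{k-1}$. Let $u(j)$ be one plus the number of separators before $j$. The group entries sum to less than $Y$, so a heaviest path contains all $2(k-1)$ nonzero separator cells. It therefore steps down exactly at the separators. Extended to the first and last columns, it meets job $j$ in row $u(j)$. With $C=2(k-1)Y+n_0Z$, we get
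\[
\Cmax(A_r,\pi)=C-B_r+\sum_jv_r(j,u(j)).
\]
Every map $u$ arises from such an order. Apply Lemma~\ref{lem:and} to $A_0,\dots,A_d$ and to the two-row matrices $O(s_u,s_{u+1})$, $u\in[k-2]$. The resulting threshold can be met if and only if~\eqref{eq:ineq} has a solution. The number of rows is
\[
(d+1)k+2(k-2)+2(d+k-1)+2\leq(k+2)(d+5)\leq m,
\]
and we pad with zero rows. The instance has $n=N/g+\bigO(1)$ jobs and $P=\bigOstar(2^{N/d})$. It is solved in time $\bigOstar(2^{aN/d}c^{N/g})$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Assume $\sigma>0$, and let $m$ tend to infinity. Algorithms for the $m$-machine flowshop with bounded base have degree $\Omega(m)$. Algorithms with bounded degree have base at least $m^{\sigma-o(1)}$.
\end{corollary}

\begin{proof}
For the first claim, take a constant $g$ with $(\log c)/g\leq\sigma/2$, and $d=\lfloor m/(2^g+2)\rfloor-5$. Then $a\geq\sigma d/2$. For the second, take $d=\lceil\log m\rceil$ and the largest admissible $g$, which is $(1-o(1))\log m$.
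\end{proof}

The first bound is matched up to a constant factor by~\cite{Grange} and by~\cite{Ploton}. The second is matched up to a constant factor in the exponent of $m$. To see this, we extend the counting of critical paths that~\cite{Shang} use for $m=3$.

\begin{observation}
For fixed $m$, the flowshop is solvable deterministically in time $\bigOstar\bigl((\binom m2+2)^n\bigr)$.
\end{observation}

\begin{proof}
The \emph{front} of a job sequence is the vector of its $m$ completion times. It determines the front obtained by appending a job. We can therefore list the distinct fronts of all orders of $J$, for sets $J$ of increasing size. It remains to count them.

Given an order of $J$, choose for each $i$ a heaviest path from the first cell to row $i$ of the last column. These paths have $q=\binom m2$ downward steps in total. Record the position and the job of each step. For every other job, record how many of the $q$ steps precede it. This record determines the cells of each job that each path uses, and hence the front. So there are at most $n^{2q}(q+1)^{|J|}$ fronts for $J$, and at most $n^{2q}(q+2)^n$ in total.
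\end{proof}

\section{Additive DPAS}\label{sec:add}

We now turn to recurrence~\eqref{eq:dpas}. Let $\beta_1$ be the infimum of the $c\geq1$ such that $1||\sum\phi_j(C_j)$ is solvable in time $c^nP^{\bigO(1)}$.

\begin{theorem}\label{thm:single}
We have $\beta_1=\beta$.
\end{theorem}

We prove the two inequalities in turn. Below, $H$ is the binary entropy function (Appendix~\ref{app}).

\subsection{From scheduling to Set Cover}

Cutting a permutation into blocks and guessing their boundaries is a known route to Set Cover~\citep{KT}. We state it in a form that also serves in Section~\ref{sec:approx}. Let $s$ divide $n\geq2$. An \emph{automaton} has a set $Q$ of states, an initial state and some accepting states. It reads a permutation $s$ jobs at a time, and each such block either changes the state or causes rejection. We count one step for evaluating a transition.

\begin{lemma}\label{lem:auto}
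For every $c>\beta$, one can find an accepted permutation, or report that none exists, in time $c^n(n^s|Q|)^{\bigO(1)}$.
\end{lemma}

\begin{proof}
Take a Set Cover algorithm with base $c_0<c$ and degree $b\geq1$. Choose $k\geq2$ with $c_02^{bH(1/k)}\leq c$. Write $n=n_1+\dots+n_k$, where each $n_i$ is a multiple of $s$ and is at most $n/k+s$. Call $(i,X,q,q')$ \emph{feasible} if $|X|=n_i$ and some order of $X$ leads from state $q$ to state $q'$. Dynamic programming over the sets of size at most $n/k+s$ lists the feasible tuples, with one order for each, in time $2^{H(1/k)n}(n^s|Q|)^{\bigO(1)}$.

Try all sequences $q_0,\dots,q_k$ in which $q_0$ is initial and $q_k$ is accepting. Add $k$ new elements $y_1,\dots,y_k$ to the jobs, and form the sets $X\cup\{y_i\}$ for which $(i,X,q_{i-1},q_i)$ is feasible. Since $\sum n_i=n$, a cover by $k$ sets is a partition of the jobs and yields an accepted permutation. Conversely, every accepted permutation yields such a cover for some sequence of states. Each call takes time $c_0^n2^{bH(1/k)n}n^{\bigO(s)}$. A cover is recovered by testing the deletion of one set at a time; choosing $k$ with $c_02^{(b+1)H(1/k)}<c$ pays for these calls too.
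\end{proof}

For $1||\sum\phi_j(C_j)$, take $s=1$ and let the state be the pair formed by the current time and the current cost. Then $|Q|\leq(P+1)^2$, so $\beta_1\leq\beta$.

\subsection{From Set Cover to scheduling}

An instance of \emph{Partition} consists of families $\Fcal_1,\dots,\Fcal_k$ of subsets of $[n]$. It asks for sets $X_i\in\Fcal_i$ that partition $[n]$. We put $F=\sum_i|\Fcal_i|$.

The cost of a job depends only on the current time. We make this time identify the part of $X_i$ that has been scheduled. Extra jobs, called \emph{helpers}, then erase this information before $X_{i+1}$ begins.

\begin{lemma}\label{lem:embed}
Let $D\geq2$, and let $q=D^\mu$ be the least power of $D$ that is at least $((n+1)F)^2$. Let $\Hcal$ be a multiset of numbers $vD^h$ with $1\leq v<D$ and $0\leq h<\mu$. In time $(n+k+|\Hcal|+q)^{\bigO(1)}$ one can build an instance of $1||\sum\phi_j(C_j)$ with $n+|\Hcal|+2k-1$ jobs and $P=(n+k+|\Hcal|+q)^{\bigO(1)}$, together with a threshold, such that:
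\begin{itemize}
\item[(a)] if the threshold can be met, then the Partition instance is positive;
\item[(b)] if the Partition instance is positive, there is a multiset $\Hcal_0$, with at most $k$ members for each $h$, such that the threshold can be met whenever $\Hcal\supseteq\Hcal_0$.
\end{itemize}
\end{lemma}

\begin{proof}
An \emph{$i$-prefix} consists of the first few elements, in increasing order, of a set in $\Fcal_i$. It may be empty or be the whole set. There are at most $(n+1)F$ prefixes over all $i$. Choose $p_1,\dots,p_n\in[q]$ one after the other, so that distinct prefixes $Y$ have distinct sums $p(Y)$ modulo $q$. This is possible because there are fewer than $q$ pairs of prefixes. Each pair forbids one value of $p_j$, where $j$ is the largest element in which the two prefixes differ.

There is an \emph{element job} of length $p_j$ for each $j\in[n]$, and a helper for each member of $\Hcal$, with that length. There are also $2k-1$ \emph{markers} of length $B=q(n+|\Hcal|+1)$. Since costs are nondecreasing, we only consider schedules without idle time. The other jobs have total length less than $B$. So a job that starts at time $t$ follows exactly $\lfloor t/B\rfloor$ markers, and we call this number the \emph{phase} of $t$. Only the following starts are \emph{allowed}, where congruences are modulo $q$.
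\begin{itemize}
\item In phase $2i-2$, element job $j$ may start at $t$ if $t\equiv p(Y)$ for an $i$-prefix $Y\not\ni j$ such that $Y\cup\{j\}$ is an $i$-prefix. A marker may start at $t$ if $t\equiv p(X)$ for some $X\in\Fcal_i$.
\item In an odd phase, a helper may start at any time. A marker may start at $t$ if $t\equiv0$.
\end{itemize}
For every job $j$, let $\phi_j(t)=p_jt$ if $t-p_j$ is an allowed start for $j$, and $\phi_j(t)=p_jt+1$ otherwise. These functions are nondecreasing because $p_j\geq1$. Every order satisfies
\begin{equation}\label{eq:gamma}
\sum_jp_jC_j=\Gamma:=\tfrac12\Bigl(\bigl(\textstyle\sum_jp_j\bigr)^2+\sum_jp_j^2\Bigr).
\end{equation}
So the threshold $\Gamma$ is met if and only if all starts are allowed.

(a) Suppose that all starts are allowed. Since $B\equiv0$, the first job of phase $2i-2$ starts at a time $t\equiv0$. A residue determines at most one prefix. By induction, the jobs completed within this phase therefore always form an $i$-prefix. For the same reason, they form a set $X_i\in\Fcal_i$ when the next marker starts. Every element job starts in an even phase, so the $X_i$ partition $[n]$.

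(b) Given a solution, write the residue of $-p(X_i)$ in base $D$. Let $\Hcal_0$ consist of the nonzero terms of these $k$ expansions. For each $i<k$ in turn, schedule $X_i$ in increasing order, a marker, the helpers of the $i$-th expansion, and another marker. Finish with $X_k$, a marker, and all remaining helpers. All these starts are allowed.
\end{proof}

To preserve the base, the number of helpers must be a small fraction of $n$, and this requires small families. The next lemma adapts the sparsification by canonical solutions of~\cite{KKN} and~\cite{CMZ} to a few large sets. The counting argument is the container argument of the first of these papers.

\begin{lemma}\label{lem:sparse}
Let $k=rt$ for constants $r\geq4$ and $t\geq1$, and put $S=2^{k+H(2/r)n}$. Suppose that all sets of a Partition instance have size at most $2n/k$. In time $(nS)^{\bigO(1)}$ one can replace it by at most $S$ subinstances, each with $F\leq2tS^{1/t}$, such that it is positive if and only if one of them is.
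\end{lemma}

\begin{proof}
Give the pairs $e=(i,X)$ with $X\in\Fcal_i$ distinct powers of two as weights. Consider a collection of pairs with distinct indices and disjoint sets. Call it \emph{canonical} if it is the lightest such collection with the same index set and the same union. A subcollection of a canonical collection is canonical, since it could otherwise be exchanged for a lighter one.

Let $\Scal$ be the set of canonical collections with at most $t$ pairs. Each is determined by its index set and its union, which has size at most $2n/r$. Hence $|\Scal|\leq S$, and dynamic programming over index sets and unions computes $\Scal$ within the stated time.

Let $N(T)$ be the number of members of $\Scal$ that contain $T$, and put $\Delta=2S^{1/t}$. For each $T\in\Scal$, output the subinstance formed by the pairs in
\[
K(T)=\{e:N(T\cup\{e\})\geq N(T)/\Delta\}.
\]
Since $\sum_eN(T\cup\{e\})\leq tN(T)$, we have $|K(T)|\leq t\Delta$.

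Suppose that the instance is positive, and let $Z$ be its canonical solution. Start from $T=\emptyset$. While $Z\not\subseteq K(T)$, add to $T$ a pair of $Z\setminus K(T)$. Each step divides $N(T)$ by more than $\Delta$. After $t$ steps we would have $N(T)<S/\Delta^t<1$, although $T\in\Scal$. So the process stops earlier, with $Z\subseteq K(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
It remains to prove $\beta\leq\beta_1$. Take a scheduling algorithm with base $c\geq1$ and degree $b\geq1$. Fix constants $r\geq4$ and $D\geq2$, and put $t=D^2$ and $k=rt$. Consider a Set Cover instance with $n\geq k$ elements and $M$ sets.

In an optimal cover, assign each element to one set that contains it. Fewer than $k$ sets receive more than $n/k$ elements. Guess these sets, and let $U$ be their union. Split $U$ into singletons, and split $[n]\setminus U$ according to the assignment. All pieces have size at most $n/k$, so they can be gathered greedily into $k$ groups of size at most $2n/k$. Guess the number $y_i\leq n$ of further sets used by group $i$. Let $\Fcal_i$ consist of the sets $X$ with $|X|\leq2n/k$ such that $X\setminus U$ can be covered by at most $y_i$ input sets. These families are computed by dynamic programming in time $2^{H(2/k)n}(n+M)^{\bigO(1)}$. The optimum is the least value of $\sum y_i$ plus the number of guessed sets, over the $(n+M)^{\bigO(k)}$ guesses whose Partition instance is positive.

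Lemma~\ref{lem:sparse} reduces each of these instances to instances with $F=\bigO(2^{n/t})$. In Lemma~\ref{lem:embed} we then have
\[
q=2^{2n/t}n^{\bigO(1)},\qquad\mu\leq\frac{2n}{t\log D}+\bigO(\log n).
\]
We try all multisets $\Hcal$ with at most $k$ members for each $h$. There are at most $(k+1)^{D\mu}$ of them, and each has at most $k\mu\leq2rn/\log D+\bigO(\log n)$ members. Up to a factor polynomial in $n+M$, the total time is
\[
c^n\cdot2^{\bigO(H(2/r)n)}\cdot2^{\frac{2\log(rD^2+1)}{D\log D}n}\cdot c^{\frac{2r}{\log D}n}\cdot2^{\bigO(bn/D^2)},
\]
where the constants hidden in the exponents are absolute. Choosing first $r$ and then $D$ large enough brings the base arbitrarily close to $c$.
\end{proof}

The same lemmas also settle the case of a fixed degree. An equivalence of this kind is known for Set Cover; see~\cite{Exactly} and the overview in~\cite{PW}.

\begin{corollary}\label{cor:w1}
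Problem $1||\sum\phi_j(C_j)$ is solvable in time $2^{o(n)}P^{\bigO(1)}$ if and only if $\FPT=\W[1]$.
\end{corollary}

\begin{proof}
Suppose that $k$-Clique is solvable in time $f(k)N^{\bigO(1)}$. Let $k=k(n)\leq n$ tend to infinity so slowly that $f(k)\leq n$ for large $n$. For each bound on the cost, list the feasible tuples of Lemma~\ref{lem:auto}. Keep a tuple with $i=1$ only if $q$ is initial, and a tuple with $i=k$ only if $q'$ is accepting. Join two tuples if their indices differ, their sets are disjoint and, when their indices are consecutive, their states match. The $k$-cliques correspond to the accepted schedules. The time is $2^{\bigO(H(1/k)n)}P^{\bigO(1)}=2^{o(n)}P^{\bigO(1)}$.

Conversely, take an instance of $k$-Clique on $N$ vertices, which is $\W[1]$-complete~\citep{DF}. Label the vertices by strings of $\lceil\log N\rceil$ bits. For all $i\neq j$ in $[k]$, create a set $U_{ij}$ with one element per bit. The family of index $i$ has one set for each vertex $v$. This set consists of the one-bits of $v$ in every $U_{ij}$. The family of a pair $i<j$ has one set for each ordered pair $(u,v)$ of adjacent vertices. This set consists of the zero-bits of $u$ in $U_{ij}$ and the zero-bits of $v$ in $U_{ji}$. The resulting Partition instance is positive if and only if there is a $k$-clique.

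Apply Lemma~\ref{lem:embed} with $D=2$ and $k^2$ copies of each helper length. We get $n=\bigO(k^2\log(kN))$ jobs and $P=(kN)^{\bigO(1)}$. If $\omega(n)\geq k^2$, the time $2^{n/\omega(n)}P^{\bigO(1)}$ is polynomial. Otherwise $N$ is bounded by a computable function of $k$.
\end{proof}

\section{Application to the scheduling literature}\label{sec:app}

\subsection{Scheduling with deadlines, due dates and release dates}

\cite{Grange} give bounds with a pseudo-polynomial factor for
\begin{equation}\label{eq:five}
1|\tilde d_j|\textstyle\sum w_jC_j,\quad1||\sum w_jT_j,\quad1|r_j|\sum w_jU_j,\quad1|r_j|\sum w_jC_j,\quad F3||\Cmax.
\end{equation}
Each of these problems has an automaton with $P^{\bigO(1)}$ states, which record the current completion times and cost. By Lemma~\ref{lem:auto} and Theorem~\ref{thm:single}, any base achieved for~\eqref{eq:dpas} can be approached for all five, at the price of a larger degree.

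Their cost functions are too rigid for Lemma~\ref{lem:embed}, so we use Subset Sum for a lower bound. We pass through packing into a fixed number of bins, as \cite{JKMS} and~\cite{BDW} do under other hypotheses. The final step uses separator jobs in the classical way~\citep{GJS,LRB}.

\begin{theorem}\label{thm:five}
If a problem in~\eqref{eq:five} is solvable in time $\bigOstar(P^ac^n)$, with $a\geq0$ and $c\geq1$, then $\sigma\leq2a/d+2d\log c$ for every integer $d\geq1$. In particular, if $\sigma>0$ and $a>0$, then $\log c\geq\sigma/(4\lceil4a/\sigma\rceil)$.
\end{theorem}

\begin{proof}
Start from a system given by Lemma~\ref{lem:digits}. Split its variables into groups $V_1,\dots,V_d$ of size at most $\lceil N/d\rceil$. We build a directed multigraph on the nodes $(r,u)\in[d]^2$ and one extra node $z$. Each arc $e$ has a length $w_e\in\mathbb{N}^2$ and a variable $y_e\in\{0,1\}$, and it carries the flow $y_ew_e$.
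\begin{itemize}
\item For the $h$-th variable $x_i$ of $V_u$, create a cycle $z\to(1,u)\to\dots\to(d,u)\to z$. Its arc number $r\in\{0,\dots,d\}$ has length $(2^h,\ a_{1i}+\dots+a_{ri})$.
\item For $u<d$, create arcs $(r,u+1)\to(r,u)$ of lengths $(0,2^h)$, for $0\leq h\leq\log(N2^\lambda)$.
\end{itemize}
We require the net inflow at $(r,u)$ to be $(0,0)$ if $u<d$, and $(0,-B_r)$ if $u=d$.

By uniqueness of binary expansions, the first coordinate forces $y_e$ to be constant on each cycle. Call this value $x_i$. The cycles then contribute $-\sum_{i\in V_u}a_{ri}x_i$ to the second coordinate at $(r,u)$. The remaining arcs must carry the partial sums of equation $r$, and they are able to do so. Thus the requirements can be met if and only if the system is solvable.

Now view the $K=d^2+1$ nodes as bins. Each arc is an item, placed in its head if $y_e=1$ and in its tail otherwise. The load of a bin is its net inflow plus the lengths of its outgoing arcs. So the requirements prescribe all loads, that of $z$ being the remainder.

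There are $n'=2dN+\bigO(\log\ell)$ items, where $\ell$ is the length of the Subset Sum input. Number the $\bigO(d^2)$ pairs of endpoints, and give each item of the $h$-th pair a third coordinate $(n'+1)^h$. Guess how many items of each pair go to each of its two endpoints. There are polynomially many guesses, and the third coordinate then confines every item to its endpoints. Discard the guesses that prescribe a negative load.

Encode each triple as one integer, giving each coordinate a range larger than its total. The total length is $\Lambda=\bigOstar(2^{2N/d})$. Put $B=3\Lambda$, and add for each bin an item whose length is $B$ minus the prescribed load. No two of these items fit together in capacity $B$. We must therefore decide whether $n'+K$ items of total length $KB$ fill $K$ bins of capacity $B$ exactly.

Make each item a job, and add separators $s=0,\dots,K$ of length 1. Put $D_s=s(B+1)+1$. The bins can be filled if and only if some schedule without idle time completes every separator $s$ at time $D_s$. Let $\Gamma$ be as in~\eqref{eq:gamma}; idle time can only increase $\sum p_jC_j$ above $\Gamma$. In each of the first four cases below, the stated lower bound is attained exactly by such schedules.
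\begin{itemize}
\item $1|\tilde d_j|\sum w_jC_j$. Items have weight $2p_j$ and deadline $D_K$. Separators have weight 1 and deadline $D_s$. The cost is $2\Gamma-\sum_sC_s\geq2\Gamma-\sum_sD_s$.
\item $1||\sum w_jT_j$. Items have weight $p_j$ and due date 0. Separators have weight 2 and due date $D_s$. Without idle time, the cost is $\Gamma-\sum_sD_s+\sum_s|C_s-D_s|\geq\Gamma-\sum_sD_s$.
\item $1|r_j|\sum w_jU_j$. Items have the window $[0,D_K]$, and separator $s$ has the window $[D_s-1,D_s]$. All weights are 1, and the cost is at least 0.
\item $1|r_j|\sum w_jC_j$. Items have weight $p_j$ and release date 0. Separators have weight 2 and release date $D_s-1$. The cost is $\sum_jp_jC_j+\sum_sC_s\geq\Gamma+\sum_sD_s$.
\item $F3||\Cmax$. Items have times $(0,p_j,0)$. Separators have times $(B+1,1,B+1)$, except that the first entry is 0 for $s=0$ and the last is 0 for $s=K$. Alternating separators and full bins gives makespan $D_K$. Conversely, take a schedule of makespan at most $D_K$. Machine 2 is never idle. On that machine, the $(s+1)$-th separator of the schedule starts no earlier than $s(B+1)$, because of machine 1, and no later, because of machine 3. So the items fill the bins.
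\end{itemize}
In every case, $n=2dN+\bigO(\log\ell)$ and $P=\bigOstar(2^{2N/d})$. This proves the inequality. The last claim follows by taking $d=\lceil4a/\sigma\rceil$.
\end{proof}

\subsection{Approximation scheme for the flowshop}\label{sec:approx}

\cite{Grange} approximate the 3-machine flowshop within $1+\epsilon$ in time $1.728^n(n/\epsilon)^{\bigO(1)}$. A polynomial dependence on $1/\epsilon$ cannot be kept when $m$ is part of the input, unless $\FPT=\W[2]$. Indeed, $\epsilon=1/(P+1)$ gives an optimal schedule, and Theorem~\ref{thm:main} applies. The base, however, can be kept as long as $\epsilon n/\log^2n\to\infty$.

\begin{theorem}\label{thm:approx}
Let $c>\beta$. For every $\epsilon\in(0,1]$, the flowshop with any number of machines can be approximated within $1+\epsilon$ in time $\bigOstar\bigl(c^n\,2^{\bigO(\sqrt{n/\epsilon}\,\log(n/\epsilon))}\bigr)$.
\end{theorem}

\begin{proof}
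We first reduce the number of machines. Let $\Lambda\leq\OPT$ be the largest column sum, which we may assume positive, and put $u=\epsilon\Lambda/n$. With $S_{ij}=p_{1j}+\dots+p_{ij}$, define
\[
p'_{ij}=\lfloor S_{ij}/u\rfloor-\lfloor S_{i-1,j}/u\rfloor.
\]
A path meets each column in an interval. Hence the new makespan $\Cmax'$ satisfies $|u\Cmax'(\pi)-\Cmax(\pi)|\leq nu\leq\epsilon\OPT$ for every $\pi$. The new column sums are at most $n/\epsilon$. After deleting zero rows, both the number $m'$ of machines and the new optimum $\OPT'$ lie between 1 and $n^2/\epsilon$.

Let $s=\lceil\sqrt{n/\epsilon}\,\rceil$. If $s>n$, we enumerate all orders. Otherwise, add fewer than $s$ zero jobs, so that the positions split into $k\leq2\sqrt{\epsilon n}$ blocks of length $s$.

For each integer $C\in[1,n^2/\epsilon]$, consider the following automaton. Its state is a front. After each block, it rounds every coordinate up to a multiple of $\epsilon C/k$, and it rejects if a coordinate exceeds $(1+\epsilon)C$. All states are accepting. Processing a block is a monotone map on fronts, and it commutes with adding a constant to all coordinates. So the rounded front exceeds the true one by at most $\epsilon C$. The automaton thus accepts every order with $\Cmax'\leq C$, and only orders with $\Cmax'\leq(1+\epsilon)C$.

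Fronts are nondecreasing vectors, and their rounded coordinates take at most $2k/\epsilon+1$ values. Hence $|Q|\leq(m'+1)^{4\sqrt{n/\epsilon}+1}$, and Lemma~\ref{lem:auto} gives the stated time. For the least $C$ that yields an order $\pi$, we have $C\leq\OPT'$, and so
\[
\Cmax(\pi)\leq u(1+\epsilon)\OPT'+\epsilon\OPT\leq\bigl((1+\epsilon)^2+\epsilon\bigr)\OPT\leq(1+4\epsilon)\OPT.
\]
It remains to replace $\epsilon$ by $\epsilon/4$.
\end{proof}

\section{Conclusion}

With an unbounded number of machines and a constant degree, the flowshop has the same exponent as Dominating Set. Up to pseudo-polynomial factors, the basic DPAS recurrence has the same base as Set Cover. These two statements are unconditional. The lower bounds assume $\FPT\neq\W[2]$, $\FPT\neq\W[1]$ or $\sigma>0$, as indicated in each case.

Some gaps remain. We do not know whether the problems in~\eqref{eq:five} have base exactly $\beta$, and we prove nothing about $1|prec|\sum w_jC_j$. For fixed $m$ and degree zero, we only place the best base of the flowshop between $m^{\sigma-o(1)}$ and $\binom m2+2$.

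\begin{thebibliography}{99}
\small

\bibitem[Abboud et~al., 2015]{ABV}
Abboud, A., Backurs, A., and Vassilevska Williams, V. (2015). Tight hardness results for LCS and other sequence similarity measures. In \emph{FOCS}.

\bibitem[Ambainis et~al., 2019]{Ambainis}
Ambainis, A., Balodis, K., Iraids, J., Kokainis, M., Pr\=usis, K., and Vihrovs, J. (2019). Quantum speedups for exponential-time dynamic programming algorithms. In \emph{SODA}.

\bibitem[arXiv:2612.10657, 2026]{Exactly}
On problems exactly as hard as FPT = W[1] (2026). arXiv:2612.10657.

\bibitem[arXiv:2612.30809, 2026]{PW}
The primal pathwidth ETH (2026). arXiv:2612.30809.

\bibitem[Bringmann et~al., 2026]{BDW}
Bringmann, K., D\"urr, A., and W\k{e}grzycki, K. (2026). Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

\bibitem[Bringmann and K\"unnemann, 2015]{BK}
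Bringmann, K. and K\"unnemann, M. (2015). Quadratic conditional lower bounds for string problems and dynamic time warping. In \emph{FOCS}.

\bibitem[Chen et~al., 2026]{CMZ}
Chen, L., Mao, Y., and Zhang, G. (2026). Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587.

\bibitem[Chukhin et~al., 2026]{Chukhin}
Chukhin, N., Kulikov, A.~S., Levitskii, M., and Mihajlin, I. (2026). Improved quantum algorithms for Subset Sum and $k$-SUM. arXiv:2608.07309.

\bibitem[Downey and Fellows, 2013]{DF}
Downey, R.~G. and Fellows, M.~R. (2013). \emph{Fundamentals of Parameterized Complexity}. Springer.

\bibitem[D\"urr and H{\o}yer, 1996]{DurrHoyer}
D\"urr, C. and H{\o}yer, P. (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

\bibitem[Garey et~al., 1976]{GJS}
Garey, M.~R., Johnson, D.~S., and Sethi, R. (1976). The complexity of flowshop and jobshop scheduling. \emph{Mathematics of Operations Research}, 1(2).

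\bibitem[Gaspers, 2026]{Gaspers}
Gaspers, S. (2026). A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

\bibitem[Grange et~al., 2024]{Grange}
Grange, C., Poss, M., Bourreau, E., T'kindt, V., and Ploton, O. (2024). Moderate exponential-time quantum dynamic programming across the subsets for scheduling problems. arXiv:2408.05741.

\bibitem[Jansen et~al., 2013]{JKMS}
Jansen, K., Kratsch, S., Marx, D., and Schlotter, I. (2013). Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences}, 79(1).

\bibitem[Jansen et~al., 2016]{JLL}
Jansen, K., Land, F., and Land, K. (2016). Bounding the running time of algorithms for scheduling and packing problems. \emph{SIAM Journal on Discrete Mathematics}, 30(1).

\bibitem[Koana et~al., 2026]{KKN}
Koana, T., Kumabe, S., and Nederlof, J. (2026). Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.

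\bibitem[Krauthgamer and Trabelsi, 2019]{KT}
Krauthgamer, R. and Trabelsi, O. (2019). The Set Cover Conjecture and subgraph isomorphism with a tree pattern. In \emph{STACS}.

\bibitem[Kundu et~al., 2026]{Kundu}
Kundu, M., Panolan, F., Saurabh, S., Xue, J., and Zehavi, M. (2026). After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

\bibitem[Lenstra et~al., 1977]{LRB}
Lenstra, J.~K., Rinnooy Kan, A.~H.~G., and Brucker, P. (1977). Complexity of machine scheduling problems. \emph{Annals of Discrete Mathematics}, 1.

\bibitem[Lokshtanov et~al., 2018]{LMS}
Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Slightly superexponential parameterized problems. \emph{SIAM Journal on Computing}, 47(3).

\bibitem[Miyamoto, 2026]{Miyamoto}
Miyamoto, M. (2026). Faster quantum algorithms for TSP and more. arXiv:2611.33730.

\bibitem[Molter, 2026]{Molter}
Molter, H. (2026). Running-time lower bounds under FPT $\neq$ W[1]. arXiv:2611.26080.

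\bibitem[Nagarajan and Sviridenko, 2009]{NS}
Nagarajan, V. and Sviridenko, M. (2009). Tight bounds for permutation flow shop scheduling. \emph{Mathematics of Operations Research}, 34(2).

\bibitem[OpenAI, 2026]{OpenAI}
OpenAI (2026). Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math.

\bibitem[Ploton and T'kindt, 2023]{Ploton}
Ploton, O. and T'kindt, V. (2023). Moderate worst-case complexity bounds for the permutation flowshop scheduling problem using inclusion--exclusion. \emph{Journal of Scheduling}, 26(2).

\bibitem[Shang et~al., 2018]{Shang}
Shang, L., Lent\'e, C., Liedloff, M., and T'kindt, V. (2018). Exact exponential algorithms for 3-machine flowshop scheduling problems. \emph{Journal of Scheduling}, 21.

\end{thebibliography}

\appendix

\section{Useful bounds}\label{app}

Let $H(x)=-x\log x-(1-x)\log(1-x)$. For $0<x\leq1/2$, the set $[n]$ has at most $2^{H(x)n}$ subsets of size at most $xn$. Hence it has at most $(n+1)^s2^{H(x)n}$ subsets of size at most $xn+s$. Moreover, $H(x)\to0$ as $x\to0$.

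We also use the following standard normal form for Subset Sum.

\begin{lemma}\label{lem:digits}
Fix $d\geq1$. Given a Subset Sum instance with $N$ items and binary length $\ell$, a randomized polynomial-time algorithm outputs $\ell^{\bigO(1)}$ systems
\[
\sum_{i=1}^Na_{ri}x_i=B_r\quad(r\in[d]),\qquad x\in\{0,1\}^N,
\]
with $0\leq a_{ri}<2^\lambda$, $0\leq B_r\leq N2^\lambda$ and $\lambda=N/d+\bigO(\log\ell)$. With probability at least $0.9$, the instance is positive if and only if one of these systems is solvable.
\end{lemma}

\begin{proof}
There are at most $2^N$ nonzero differences between a subset sum and the target. Each has $\bigO(\ell)$ prime divisors. By the prime number theorem, a random prime $q$ below a suitable bound $2^N\ell^{\bigO(1)}$ divides none of them with probability at least $0.9$. In that case, the solutions modulo $q$ are exactly the true solutions.

Reduce the items and the target modulo $q$. A solution now sums to the reduced target plus $hq$, for some $0\leq h<N$, and we try all $h$. Put $\lambda=\lceil(\log q)/d\rceil$, taking $q$ odd, and write the items with $d$ digits in base $2^\lambda$. Try all values of the $d-1$ carries, each of which is at most $N$. Every choice gives one equation per digit. Discard the systems whose right-hand sides are out of range.
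\end{proof}

\end{document}
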